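# Nearly orthogonal factorizations and negative curvature directions for matrices with small separators

Claude

*Autonomous unpublished manuscript*

**Abstract** A factorization $XDX^T$, with $D$ diagonal, describes the curvature of a symmetric matrix only up to the factor $\kappa(X)^2$. We show that this factor can be brought arbitrarily close to one, at nearly the cost of nested dissection, when the graph of the matrix has small separators. Given $A$ of order $n$, a bound $\alpha\ge\|A\|$, and parameters $K>1$ and $0<\delta\le1/2$, a deterministic algorithm computes $A+E=XDX^T$ with $\kappa(X)\le K$ and $\|E\|\le\delta\alpha$. For a planar graph it takes $O(B^3n^{3/2})$ operations, where $B=1+\log(n/\delta)/\log K$ and a dense eigenproblem of order $m$ is charged $O(m^3)$. The factor $X$ and its inverse are applied in $O(B^2n\log^3n)$ operations.

Up to the perturbation $E$, this single factorization gives all the eigenvalues, all the negative curvature directions and all the trust region steps within the factor $K^2$. If $A$ is nonsingular, it also leads to an implicit orthonormal basis of the negative eigenspace, at a cost polylogarithmic in the accuracy and in the condition number. The number of directions that the algorithm postpones across a single cut is optimal up to a constant.

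**Keywords** Negative curvature directions · Symmetric indefinite factorization · Nested dissection · Rank-revealing decomposition · Large scale optimization

## 1 Introduction

This paper concerns the quality of the curvature information that a factorization of a large symmetric matrix can provide. The motivation comes from Newton-type methods. In order to converge to second order critical points, such a method needs bounded directions $z^k$ of nonpositive curvature for the Hessian matrices $A_k$, such that

$$(z^k)^TA_kz^k\to0\quad\text{implies}\quad\min\{0,\lambda_1(A_k)\}\to0, \tag{1.1}$$

where $\lambda_1$ denotes the smallest eigenvalue.

Moré and Sorensen [24] obtained these directions from a symmetric indefinite factorization. Write it as $A=XDX^T$ with $D$ diagonal. If $\lambda_1(A)<0$, the column $z$ of $X^{-T}$ associated with the smallest entry of $D$ satisfies

$$\frac{z^TAz}{\|z\|^2}\le\frac{\lambda_1(A)}{\kappa(X)^2}. \tag{1.2}$$

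Dense factorizations are too expensive for large $n$. Fasano and Roma [11] therefore applied (1.2) to the tridiagonal factorization produced by a planar conjugate gradient method; see [10] for a recent development. The weak point is the constant. The values in [11, Table 3] imply that the squared condition number exceeds $10^8$ in every reported case. The same constant limits the modified Cholesky method of Cheng and Higham [5], and well conditioned factors are the defining property of a rank-revealing decomposition [7]. This raises the question of whether a large matrix can be factorized cheaply *and* with a nearly orthogonal $X$.

Sparse elimination meets the first requirement. Nested dissection factorizes a positive definite matrix with a planar graph in $O(n^{3/2})$ operations [15, 21]. Indefinite matrices are treated by delayed pivots [9] and by special schemes for band structure [19] or for the inertia [8]. Fürer, Hoppen and Trevisan [13] diagonalize a matrix of treewidth $w$ by congruence in $O(nw^2)$ operations. To our knowledge, none of these methods keeps the condition number of the factor near one. Sparse rank-revealing methods [12, 26] work with one tolerance at a time, and rely on condition estimates or on a posteriori checks.

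Eigensolvers meet the second requirement. The closest earlier algorithms are divide-and-conquer methods [6], in particular the versions of [25, 28] for matrices with off-diagonal rank $r$. They compute a structured eigendecomposition in $O(r^2n\log^2n)$ operations. This bound becomes $O(n^2\log^2n)$ on two-dimensional meshes and $O(n^{7/3}\log^2n)$ on three-dimensional ones. Multilevel substructuring [1] follows a dissection tree, but it approximates only one end of the spectrum.

Here we meet both requirements, for matrices with small separators and up to a perturbation whose size enters the cost logarithmically. For fixed $K>1$ and polynomially small $\delta$, we reach $\kappa(X)\le K$ in $O(n^{3/2}\log^3n)$ operations on planar graphs and $O(n^2\log^3n)$ on three-dimensional grids. These are the nested dissection exponents. No definiteness, spectral gap or randomization is needed for the factorization. The columns of $X^{-T}$ form a complete approximate eigenbasis, with residuals that are small *relative to each eigenvalue* above the level $\delta\alpha$. We also treat rectangular matrices.

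The construction rests on one observation. An eigenvalue of a diagonal block can be moved to a nearby point of a geometric grid by a congruence close to the identity, however small that eigenvalue is. After this rounding the block has few distinct eigenvalues, so most of its eigenvectors can be decoupled exactly from the rest of the matrix. Deflation of multiple eigenvalues is classical [4, 6], and Gansterer et al. [14] relax the deflation tolerance to trade absolute accuracy for time. What we add is the multiplicative rounding, the resulting a priori bound on what survives at each separator, and a matching lower bound.

Our method needs the entries of $A$ and stores sparse factors, so it is not matrix-free like the method of [11]. If only the leftmost direction is wanted, bisection with shifted Cholesky factorizations is cheaper. The gain is one basis that serves the whole spectrum.

Section 2 presents the algorithm and its cost. Section 3 derives the consequences for negative curvature directions, Newton-type steps and the negative eigenspace. Section 4 contains the lower bound and the rounding error analysis, and Sect. 5 concludes.

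Throughout, $n\ge3$, $\|\cdot\|$ is the 2-norm and $\kappa(X)=\|X\|\,\|X^{-1}\|$. For a symmetric $H$, the eigenvalues are $\lambda_1(H)\le\dots\le\lambda_n(H)$, and $|H|=(H^2)^{1/2}$. The submatrix with rows $I$ and columns $J$ is $H(I,J)$. We count real operations and charge $O(m^3)$ for a dense eigenvalue or singular value decomposition of order $m$. These decompositions are taken as exact until Sect. 4.2.

## 2 Nearly orthogonal factorizations along a dissection tree

Let $A\in\mathbb R^{n\times n}$ be symmetric. Its graph joins $i\ne j$ when $a_{ij}\ne0$.

**Definition 2.1** A *dissection tree* for $A$ is a rooted tree in which each node has at most two children, together with disjoint, possibly empty, sets $I_v$ that cover $\{1,\dots,n\}$. It is required that, if $a_{ij}\ne0$ with $i\in I_v$ and $j\in I_{v'}$, then $v=v'$ or one of the two nodes is an ancestor of the other.

The depths of the nodes range over $0,\dots,h-1$. Let $\Omega_v$ be the union of the sets in the subtree of $v$, and let $\Gamma_v$ be the set of indices outside $\Omega_v$ that are adjacent to $\Omega_v$. The indices in $\Gamma_v$ belong to proper ancestors of $v$. Hence $\Gamma_v$ is empty at the root, and $\Gamma_c\subset I_v\cup\Gamma_v$ for a child $c$ of $v$. With $f_v=|I_v|+|\Gamma_v|$, a Cholesky factorization along the tree costs $O(\sum_vf_v^3)$.

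### 2.1 Rounding and deflation

Fix $\alpha\ge\|A\|$ with $\alpha>0$, $K>1$ and $\delta\in(0,1/2]$. Choose positive weights with $\eta_0+\dots+\eta_{h-1}\le1$, and set

$$\tau=\frac{\delta\alpha}{hK^2},\qquad \rho_\ell=K^{2\eta_\ell},\qquad \mathcal G_\ell=\{0\}\cup\{\pm\tau\rho_\ell^{\,j}:j=0,1,2,\dots\}.$$

The number of points of the grid $\mathcal G_\ell$ in $[-2\alpha,2\alpha]$ is

$$B_\ell=3+2\left\lfloor\frac{\log(2\alpha/\tau)}{\log\rho_\ell}\right\rfloor\le\frac1{\eta_\ell}\left(5+\frac{\log(2h/\delta)}{\log K}\right). \tag{2.1}$$

The algorithm is given in Table 1. Each node $v$ passes a set $R_v$ of *postponed* positions to its parent.

**Table 1** Algorithm RD (round and deflate)

> Set $H=A$. For $\ell=h-1,\dots,0$, perform Steps 1–4 at every node $v$ of depth $\ell$.
>
> **Step 1** (*assembly*). Let $J_v$ be the union of $I_v$ and the sets $R_c$ of the children of $v$. Set $F=H(J_v,J_v)$ and $C=H(J_v,\Gamma_v)$.
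>
> **Step 2** (*rounding*). Compute $F=Q\,\mathrm{diag}(\lambda_i)\,Q^T$, with $Q$ orthogonal and the $\lambda_i$ ordered. Round each $\lambda_i$ toward zero to a point $\tilde\lambda_i\in\mathcal G_\ell$. Set $s_i=(\lambda_i/\tilde\lambda_i)^{1/2}$ if $\tilde\lambda_i\ne0$, and $s_i=1$ otherwise. Let $\tilde\Lambda=\mathrm{diag}(\tilde\lambda_i)$ and $S=\mathrm{diag}(s_i)$.
>
> **Step 3** (*deflation*). Group the rows of $S^{-1}Q^TC$ by the value of $\tilde\lambda_i$, and compute a full QR factorization of each group. Let $P$ be the block diagonal matrix of the orthogonal factors. Set $X_v=QSP$.
>
> **Step 4** (*update*). Overwrite $H(J_v,J_v)$ with $\tilde\Lambda$, and $H(J_v,\Gamma_v)=H(\Gamma_v,J_v)^T$ with $X_v^{-1}C$. Put in $R_v$ the first $|\Gamma_v|$ positions of each group, or the whole group if it is smaller. Declare the other positions of $J_v$ *finished*.
>
> **Output.** Return $D=H$ and $X=Y_{h-1}\cdots Y_1Y_0$ in product form. Here $Y_\ell$ acts as $X_v$ on $J_v$ for every node $v$ of depth $\ell$, and as the identity elsewhere.

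**Theorem 2.2** *Algorithm* RD *returns a diagonal matrix $D$, with $\|D\|\le2\alpha$, and a matrix $X$ with the following properties.*

(i) *The singular values of $X$ lie in $[1,K]$, and*

$$A+E=XDX^T,\qquad E=E^T,\qquad\|E\|\le\delta\alpha. \tag{2.2}$$

*If $A\succeq\delta\alpha I$, then $E=0$.*

(ii) *For each node $v$ of depth $\ell$, at least $|\Omega_v|-B_\ell|\Gamma_v|$ columns of $X^{-T}$ vanish outside $\Omega_v$.*

(iii) *For a node $v$ of depth $\ell$, let $m_v=1+f_v+\sum_cB_{\ell+1}|\Gamma_c|$, where $c$ runs over its children. The algorithm takes $O(\sum_vm_v^3)$ operations. The storage, and the cost of a product of $X^{\pm1}$ or $X^{\pm T}$ with a vector, are $O(\sum_vm_v^2)$.*

*Proof* We first show, by induction on the order of processing, two facts about the matrix $H$ after Step 4 at $v$. The rows finished so far have no off-diagonal entries, and the rows in $R_v$ have off-diagonal entries only in the columns $\Gamma_v$.

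Before Step 1 at $v$, the rows in $J_v$ vanish outside $J_v\cup\Gamma_v$. For the rows in $R_c$ this follows from the induction hypothesis and $\Gamma_c\subset I_v\cup\Gamma_v$. A row in $I_v$ has been changed only by descendants of $v$, and only in columns of $\Omega_v$. Moreover, all positions of $\Omega_v\setminus J_v$ are finished. Now, within each group, $X_v^{-1}C=P^TS^{-1}Q^TC$ is upper trapezoidal with $|\Gamma_v|$ columns. Its rows outside $R_v$ are therefore zero. Since $\tilde\Lambda$ is diagonal, the induction is complete. At the root $R_v$ is empty, so $D$ is diagonal.

Let $A_\ell$ be the value of $H$ after depth $\ell$ has been processed, and let $A_h=A$. The matrix $P$ commutes with $\tilde\Lambda$, so

$$X_v\tilde\Lambda X_v^T=QS\tilde\Lambda SQ^T.$$

This is $F$ with its eigenvalues in $(-\tau,\tau)$ replaced by zero. If $v\ne v'$ have the same depth, then $J_v$ is disjoint from $J_{v'}\cup\Gamma_{v'}$. Consequently

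$$A_{\ell+1}+E_\ell=Y_\ell A_\ell Y_\ell^T,\qquad\|E_\ell\|\le\tau, \tag{2.3}$$

where $E_\ell$ is symmetric and block diagonal.

Since $1\le s_i\le\rho_\ell^{1/2}$, the singular values of $Y_\ell$ lie in $[1,K^{\eta_\ell}]$. Those of $T_\ell=Y_{h-1}\cdots Y_\ell$ then lie in $[1,K]$; we set $T_h=I$. Iterating (2.3) gives (2.2) with

$$E=\sum_\ell T_{\ell+1}E_\ell T_{\ell+1}^T,\qquad\|E\|\le hK^2\tau=\delta\alpha.$$

Suppose that $A\succeq\delta\alpha I$ and that the perturbations at depths greater than $\ell$ vanish. Then $A_{\ell+1}=T_{\ell+1}^{-1}AT_{\ell+1}^{-T}\succeq\tau I$. Each $F$ at depth $\ell$ is a principal submatrix of $A_{\ell+1}$, so $E_\ell=0$. This proves (i).

As $\|Y_\ell^{-1}\|\le1$, relation (2.3) also gives $\|A_\ell\|\le\|A_{\ell+1}\|+\tau$. Hence $\|A_\ell\|\le\alpha+h\tau\le2\alpha$ for all $\ell$. There are thus at most $B_\ell$ groups in Step 3, and

$$|R_v|\le B_\ell|\Gamma_v|. \tag{2.4}$$

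If position $j$ is finished at a node $v'$, the factors of smaller depth fix the unit vector $e_j$. The remaining factors keep its support inside $\Omega_{v'}$, so $X^{-T}e_j$ vanishes outside $\Omega_{v'}$. Every position of $\Omega_v\setminus R_v$ is finished in the subtree of $v$, and (ii) follows from (2.4).

Finally, (2.4) gives $|J_v|+|\Gamma_v|\le m_v$. The work at $v$ consists of dense operations of this order, and we store $Q$, $S$ and $P$. This proves (iii). □

### 2.2 Cost for graphs with small separators

We say that a graph has *$s^\beta$-separators* if every subgraph with $s$ vertices can be split, by removing $O(s^\beta)$ vertices, into two mutually nonadjacent parts, each with at most a fixed fraction (less than one) of the vertices. Planar graphs have this property with $\beta=1/2$ [22], and three-dimensional grids with $\beta=2/3$ [23]. The next proposition uses standard techniques [2, 3, 21].

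**Proposition 2.3**

(a) *If the graph of $A$ has treewidth at most $w$, and $b\ge w\ge1$, there is a dissection tree with $h=O(\log n)$, with $O(1+n/b)$ nodes, and with $|I_v|=O(b)$ and $|\Gamma_v|=O(w)$.*

(b) *If the graph has $s^\beta$-separators, with $1/2\le\beta<1$, there is a dissection tree with $h\le\log_2n+O(1)$ and $f_v=O((n/2^\ell)^\beta)$ at depth $\ell$.*

*Proof* (a) By [3], there is a rooted binary tree decomposition of width at most $3w+2$ and depth $O(\log n)$. Assign each vertex to the highest bag that contains it. This gives a dissection tree in which $I_v$ and $\Gamma_v$ lie in the bag of $v$.

Absorb into its parent every maximal proper subtree with fewer than $b$ indices. There remain $O(1+n/b)$ leaves, branching nodes and maximal paths of one-child nodes. Along each path, merge consecutive nodes into groups of at least $b$ and at most $O(b)$ indices, allowing one smaller group. A merged node keeps the set $\Gamma_v$ of its top node.

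(b) Let $V$ be a set of $s$ vertices and let $\Gamma\subset V$. We claim that there is a partition $V=P_1\cup\Sigma\cup P_2$, with no edge between $P_1$ and $P_2$, such that

$$|\Sigma|=O(s^\beta),\qquad|P_i|\le s/2+1,\qquad|P_i\cap\Gamma|\le|\Gamma|/2+1.$$

List $V$ recursively: first one part, then the other, then the separator. If this list is cut at any point, each edge across the cut meets the separator of a sublist that straddles the cut. These sublists are nested, so their separators contain $O(s^\beta)$ vertices in all.

Slide a window of length $\lfloor s/2\rfloor$ from the start of the list to its end. The number of elements of $\Gamma$ in the window changes by at most one at each move. The first and last counts add up to $|\Gamma|$ or $|\Gamma|-1$, so some count lies in $[|\Gamma|/2-1,|\Gamma|/2]$. Cutting at both ends of that window proves the claim.

We build the tree from pairs $(\Omega,\Gamma)$, where $\Gamma$ is disjoint from $\Omega$ and contains its outside neighbors. Start from $(\{1,\dots,n\},\emptyset)$. If $s=|\Omega\cup\Gamma|$ is below a large constant, make a leaf with $I_v=\Omega$. Otherwise apply the claim to $V=\Omega\cup\Gamma$, set $I_v=\Sigma\cap\Omega$, and recurse on

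$$\bigl(P_i\cap\Omega,\ \Sigma\cup(P_i\cap\Gamma)\bigr),\qquad i=1,2,$$

omitting a pair whose first set is empty.

The new size satisfies $s'\le(s/2)(1+O(s^{\beta-1}))\le3s/4$. The terms $s^{\beta-1}$ have a bounded sum along any path, so $s=O(n/2^\ell)$ at depth $\ell$. This bounds $h$. Also $|\Gamma'|\le|\Gamma|/2+O(s^\beta)$. Since $\beta<1$, we obtain $|\Gamma|=O((n/2^\ell)^\beta)$. □

For planar graphs, separators are found in linear time [22], so this tree is built in $O(n\log^2n)$ operations. We can now state the main result.

**Theorem 2.4** *Let $A$ be symmetric, $\|A\|\le\alpha$, $K>1$ and $0<\delta\le1/2$, and set*

$$B=1+\frac{\log(n/\delta)}{\log K}.$$

*Given the tree of Proposition 2.3, Algorithm* RD *computes the factorization* (2.2), *with the singular values of $X$ in $[1,K]$, at the following cost.*

| Graph of $A$ | Factorization | Storage, and product with $X^{\pm1}$ or $X^{\pm T}$ |
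|---|---|---|
| treewidth $w\ge1$ | $O(nw^2B^2\log^2n)$ | $O(nwB\log n)$ |
| $s^{1/2}$-separators | $O(B^3n^{3/2})$ | $O(B^2n\log^3n)$ |
| $s^\beta$-separators, $1/2<\beta<1$ | $O(B^3n^{3\beta})$ | $O(B^2n^{2\beta})$ |

*Proof* By (2.1), $B_\ell=O(B/\eta_\ell)$. For treewidth $w$, take $\eta_\ell=1/h$ and $b=\lceil wB\log n\rceil$. If $b\ge n$, use a tree with one node. Otherwise there are $O(n/b)$ nodes with $m_v=O(b)$, and Theorem 2.2(iii) gives the first row.

For separators, take $\eta_\ell^{-1}=3\min\{(\ell+1)^2,h\}$. These weights add up to less than one. There are at most $2^\ell$ nodes at depth $\ell$, each with

$$m_v=O\bigl(B\min\{(\ell+2)^2,h\}\,(n/2^\ell)^\beta\bigr).$$

The series $\sum_\ell2^{\ell(1-3\beta)}(\ell+2)^6$ converges, which gives the operation count. The storage is of order

$$B^2n^{2\beta}\sum_{\ell<h}2^{\ell(1-2\beta)}\min\{(\ell+2)^4,h^2\}.$$

This sum is bounded if $\beta>1/2$, and it is at most $h^3$ if $\beta=1/2$. □

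For $K=1+\varepsilon\le2$ we have $B=O(\varepsilon^{-1}\log(n/\delta))$. For $K=(n/\delta)^c$, with any fixed $c>0$, the quantity $B$ is constant. In that case the last two rows have the same order of work as nested dissection itself.

### 2.3 Rectangular matrices

The same method gives a sparse rank-revealing decomposition, valid for all ranks at once.

**Theorem 2.5** *Let $M$ be a real rectangular matrix with $\|M\|\le\alpha$, and take a dissection tree for $A=\begin{pmatrix}0&M\\M^T&0\end{pmatrix}$. At the cost stated in Theorems 2.2 and 2.4, one can compute*

$$M+E=X_1\Sigma X_2^T,\qquad\|E\|\le\delta\alpha,$$

*where $\Sigma$ is rectangular diagonal and nonnegative, and $X_1,X_2$ are square with singular values in $[1,K]$.*

*Proof* We run Algorithm RD without mixing row and column indices of $M$. Each $F$ then has the form $\begin{pmatrix}0&G\\G^T&0\end{pmatrix}$. In Step 2, compute the singular value decomposition of $G$ and round the singular values. Scale the left and the right singular vector of each pair by the same $s_i$.

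Consider the pairs rounded to one positive value $\sigma$. Place their left and right couplings with $\Gamma_v$ side by side, which gives a matrix with $|\Gamma_v|$ columns. Apply the transposed orthogonal factor of its QR factorization to both the left and the right vectors. This preserves the block $\sigma I$ and decouples all but $|\Gamma_v|$ pairs.

The left and right null spaces of the rounded $G$ are deflated separately. Together they leave at most $|\Gamma_v|$ positions. Since the grid has $(B_\ell-1)/2$ relevant positive values, (2.3) and (2.4) still hold. The proof of Theorem 2.2 now applies, with finished pairs in place of finished positions. A final permutation makes $\Sigma$ diagonal. □

## 3 Computation of negative curvature directions

Throughout this section $X$, $D$ and $E$ are as in Theorem 2.2. We write $\tilde A=A+E$, order $D=\mathrm{diag}(d_j)$ so that $d_1\le\dots\le d_n$, and let $z_j=X^{-T}e_j$. The first theorem combines the small value of $\kappa(X)$ with classical perturbation arguments; part (iii) extends (1.2).

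**Theorem 3.1** *For every $j$ the following statements hold.*

(i) *There is $\theta_j\in[1,K^2]$ such that $|\lambda_j(A)-\theta_jd_j|\le\delta\alpha$.*

(ii) $\|Az_j-d_jz_j\|\le\bigl((K^2-1)|d_j|+\delta\alpha\bigr)\|z_j\|$.

(iii) *If $\lambda_j(A)<-\delta\alpha$, every nonzero $z\in\mathrm{span}\{z_1,\dots,z_j\}$ satisfies*

$$\frac{z^TAz}{\|z\|^2}\le\frac{\lambda_j(A)}{K^2}+2\delta\alpha. \tag{3.1}$$

*Moreover, the orthogonal matrix $W$ obtained from $X$ by omitting all the factors $S$ satisfies $\|A-WDW^T\|\le(\delta+2(K^2-1))\alpha$.*

*Proof* Ostrowski's theorem [18, Theorem 4.5.9] states that $\lambda_j(XDX^T)=\theta_jd_j$, with $\theta_j$ between the extreme eigenvalues of $XX^T$. Weyl's inequality then gives (i). Statement (ii) follows from $\tilde Az_j=d_jXX^Tz_j$.

In (iii) we have $d_j<0$. If $z=\sum_{i\le j}c_iz_i$, then $\|z\|\le\|c\|$, and so

$$z^T\tilde Az=\sum_{i\le j}d_ic_i^2\le d_j\|z\|^2\le K^{-2}\lambda_j(\tilde A)\|z\|^2.$$

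Two applications of $\|E\|\le\delta\alpha$ give (3.1).

Omitting the scalings changes $Y_\ell$ by at most $K^{\eta_\ell}-1$ in norm. Hence $\|X-W\|\le\prod_\ell K^{\eta_\ell}-1\le K-1$, and $\|XDX^T-WDW^T\|\le(K^2-1)\|D\|$. □

By the Courant–Fischer theorem, no subspace of dimension $j$ has all its Rayleigh quotients below $\lambda_j(A)$. Thus (3.1) is nearly optimal for all these $j$ simultaneously.

In a minimization method, take $z^k=\pm z_1/\|z_1\|$ if its curvature is negative, and $z^k=0$ otherwise. Then

$$(z^k)^TA_kz^k\le K^{-2}\min\{0,\lambda_1(A_k)\}+2\delta_k\alpha_k.$$

So (1.1) holds whenever $\delta_k\alpha_k\to0$, with a constant that depends on neither $n$ nor the matrices. For planar graphs, the last statement of Theorem 3.1 also provides a fast approximate graph Fourier transform, of the kind sought in [20], with a worst-case guarantee.

### 3.1 Newton-type and trust region steps

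The same factorization provides the other steps used by second order methods. The constructions below are known: see [5] for (i), [27] for the inequality in (ii), and [17] for trust region norms defined by a factorization. Theorem 2.4 makes their constants arbitrarily close to one.

**Theorem 3.2**

(i) *Let $\sigma>0$, $\nu=\max\{0,-\lambda_1(A)\}$ and $A_\sigma=X\,\mathrm{diag}(\max\{d_j,\sigma\})X^T$. Then*

$$A_\sigma\succeq\sigma I,\qquad\|A_\sigma-A\|\le K^2(\nu+\sigma+2\delta\alpha).$$

*If $\lambda_1(A)\ge\max\{\delta\alpha,K^2\sigma\}$, then $A_\sigma=A$.*

(ii) $K^{-1}|\tilde A|\preceq X|D|X^T\preceq K|\tilde A|$.

(iii) *Let $q(s)=g^Ts+\frac12s^TAs$ and $\Delta>0$. Let $y$ minimize $(X^{-1}g)^Ty+\frac12y^TDy$ subject to $\|y\|\le\Delta$, and set $s=X^{-T}y$. Then $\|s\|\le\Delta$ and*

$$q(s)\le K^{-2}\min_{\|x\|\le\Delta}q(x)+\delta\alpha\Delta^2.$$

*Proof* (i) The lower bound follows from $XX^T\succeq I$. By Theorem 3.1(i), each $d_j$ is changed by at most $\sigma+\nu+\delta\alpha$. Multiplying by $K^2$ and adding $\|E\|$ bounds the distance. In the last case $E=0$ and $d_1\ge\lambda_1(A)/K^2\ge\sigma$.

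(ii) By continuity we may assume that $D$ is nonsingular. Then

$$X|D|X^T|\tilde A|^{-1}=X\,\mathrm{sign}(D)\,X^{-1}\,\mathrm{sign}(\tilde A).$$

This matrix and its inverse have norm at most $K$. Its eigenvalues, which are positive, therefore lie in $[K^{-1},K]$.

(iii) We have $\|s\|\le\|y\|\le\Delta$. Let $x$ minimize $q$ on the ball, so that $g^Tx\le0$ and $q(x/K)\le K^{-2}q(x)$. The point $X^Tx/K$ is feasible for the diagonal problem. Hence $s$ is at least as good as $x/K$ for the model with Hessian $\tilde A$. On the ball, that model differs from $q$ by at most $\delta\alpha\Delta^2/2$. □

No positive semidefinite matrix is closer to $A$ than $\nu$, so the modification in (i) is nearly minimal. Part (iii) covers every gradient and every radius, including the hard case.

### 3.2 The negative eigenspace to arbitrary accuracy

The cost in Theorem 2.4 is polynomial in $1/(K-1)$. Nevertheless, a factorization of modest accuracy gives the whole negative eigenspace to high accuracy, even when its dimension is proportional to $n$.

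**Theorem 3.3** *Suppose that $A$ has $k\ge1$ negative eigenvalues and none in $(-\gamma\alpha,\gamma\alpha)$, where $0<\gamma\le1/2$. Run Algorithm* RD *with*

$$\delta=\gamma/8,\qquad K=1+\frac1{16L},\qquad L=2+\log(2/\gamma).$$

*There is a matrix $U\in\mathbb R^{n\times k}$, whose columns are an orthonormal basis of the negative eigenspace of $A$, with the following property. For every $\varepsilon\in(0,1/4]$, a matrix $\hat U$ with $\|\hat U-U\|\le\varepsilon$, and its transpose, can be applied to a vector using $O(\log^4(1/(\gamma\varepsilon)))$ vector operations and products with $A$, $X^{-1}$ and $X^{-T}$.*

*Proof* Here $K<1.02$. By Theorem 3.1(i), exactly $k$ of the $d_j$ are negative, and $|d_j|\ge\gamma\alpha/2$ for all $j$. Let $Z_-$ and $X_-$ consist of the first $k$ columns of $X^{-T}$ and $X$, and let $D_-=\mathrm{diag}(|d_1|,\dots,|d_k|)$. Let $U_+$ contain orthonormal eigenvectors of $A$ for the positive eigenvalues $\Lambda_+$. Then $\Pi=I-U_+U_+^T$ is the projector onto the negative eigenspace.

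We first show that $\Theta=U_+^TZ_-$ is small. From $AZ_-=-X_-D_--EZ_-$ we obtain

$$\Lambda_+\Theta+\Theta D_-=-RD_--U_+^TEZ_-,\qquad R=U_+^T(X_--Z_-),$$

where $\|R\|\le K-K^{-1}\le1/(8L)$. The solution of this Sylvester equation is

$$\Theta=-\int_0^\infty e^{-t\Lambda_+}\bigl(RD_-+U_+^TEZ_-\bigr)e^{-tD_-}\,dt.$$

Since $\|D_-e^{-tD_-}\|\le\min\{2\alpha,1/t\}$,

$$\|\Theta\|\le\|R\|\int_0^\infty\min\{2\alpha,1/t\}\,e^{-\gamma\alpha t}dt+\frac\delta\gamma\le\|R\|L+\frac18\le\frac14.$$

Therefore $N=Z_-^T\Pi Z_-=Z_-^TZ_--\Theta^T\Theta$ has its spectrum in $[1/2,1]$. We define

$$U=\Pi Z_-N^{-1/2}.$$

Its $k$ columns are orthonormal and lie in the range of $\Pi$.

Next we apply $\Pi=(I-\mathrm{sign}(A))/2$. For $t>0$,

$$X^{-1}(A-\mathrm itI)X^{-T}=(D-\mathrm itI)+\mathrm it(I-X^{-1}X^{-T})-X^{-1}EX^{-T}.$$

After multiplication by $(D-\mathrm itI)^{-1}$, the last two terms have total norm at most $1-K^{-2}+2\delta/\gamma<1/2$. Also $\|t(D-\mathrm itI)^{-1}\|\le1$. A Neumann series with $O(\log(1/\varepsilon'))$ terms thus approximates $t(A-\mathrm itI)^{-1}$ within $\varepsilon'$, uniformly in $t$.

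Put $\omega=1/\log(1/\varepsilon)$ and $t_j=\alpha e^{j\omega}$. For real $x\ne0$, Poisson summation gives

$$\frac{2\omega}\pi\sum_{j\in\mathbb Z}\mathrm{Re}\,\frac{t_j}{x-\mathrm it_j}=\mathrm{sign}(x)\,\frac\omega\pi\sum_{j\in\mathbb Z}\mathrm{sech}\Bigl(j\omega-\log\frac{|x|}\alpha\Bigr)=\mathrm{sign}(x)+O(e^{-\pi^2/\omega}).$$

When $\gamma\alpha\le|x|\le\alpha$, the terms with $t_j\notin[\varepsilon\gamma\alpha,\alpha/\varepsilon]$ contribute $O(\varepsilon)$. There remain $O(\log^2(1/(\gamma\varepsilon)))$ terms, of total weight $O(\log(1/(\gamma\varepsilon)))$. Taking $\varepsilon'=\varepsilon/\log(1/(\gamma\varepsilon))$, we apply $\Pi$ within $O(\varepsilon)$ using $O(\log^3(1/(\gamma\varepsilon)))$ products.

Finally, since $\|I-N\|\le1/2$, the binomial series approximates $N^{-1/2}$ within $\varepsilon$ in $O(\log(1/\varepsilon))$ terms. Its partial sums are uniformly Lipschitz on $\{N':\|I-N'\|\le3/4\}$. Substituting the approximation of $\Pi$ therefore gives $\|\hat U-U\|=O(\varepsilon)$. Replacing $\varepsilon$ by a small constant multiple completes the proof. □

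For a planar graph, the setup costs $n^{3/2}\,\mathrm{polylog}(n/\gamma)$ and each application costs $n\,\mathrm{polylog}(n/(\gamma\varepsilon))$. An explicit basis has $nk$ entries. Applying the theorem to a shift of $A$ gives the invariant subspace below any spectral gap.

## 4 Sharpness and rounding errors

### 4.1 The number of postponed directions

By Theorem 2.2(ii), only $B_\ell|\Gamma_v|$ of the dimensions of a subdomain fail to be resolved inside it. We now show that the factor $\log(1/\delta)/\log K$ is necessary, whatever algorithm is used.

**Theorem 4.1** *Let $K>1$, $0<\delta\le\min\{1/2,K^{-4}\}$ and $w\ge1$. There are a tridiagonal matrix $A$ with spectrum in $[\delta,1]$, and a set $\Omega$ with $w$ outside neighbors and*

$$|\Omega|=w\left\lfloor\frac{\log(1/\delta)}{4\log K}\right\rfloor,$$

*such that the following holds. In every factorization $A=XDX^T$ with $D$ diagonal and $\kappa(X)\le K$, no column of $X^{-T}$ vanishes outside $\Omega$.*

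*Proof* Let $r=1+\lfloor\log(1/\delta)/(4\log K)\rfloor$ and $\mu_i=K^{-4(i-1)}$ for $i=1,\dots,r$. Apply the Lanczos process to $\mathrm{diag}(\mu_i)$, starting from the vector $(\mu_i^{1/2})_i$, and reverse the order of the basis. This gives an irreducible tridiagonal matrix $T$. Let $A$ be the direct sum of $w$ copies of $T$, and let $\Omega$ omit the last index of each copy.

Take $z\ne0$ vanishing outside $\Omega$, and any $t>0$. In one copy, let $x_i$ be the coordinates of $z$ in the eigenbasis, and put $y_i=\mu_i^{1/2}x_i$. The support condition reads $\sum_iy_i=0$. This copy contributes $\sum_iy_i^2$ to $z^TAz$, and it contributes $\sum_ic_iy_i^2$ to

$$\Phi=\tfrac12\bigl(t\|z\|^2+t^{-1}\|Az\|^2\bigr)-z^TAz,$$

where $c_i=\cosh(\log(\mu_i/t))-1$.

Let $i_0$ minimize $|\log(\mu_i/t)|$, and set $c=\cosh(2\log K)-1$. For $|i-i_0|=j\ge1$ we have $|\log(\mu_i/t)|\ge(2j-1)\,2\log K$. As $(\cosh a-1)/a^2$ increases with $a>0$, it follows that $c_i\ge(2j-1)^2c$. Hence $\sum_{i\ne i_0}c_i^{-1}\le\pi^2/(4c)$. The Cauchy–Schwarz inequality, applied to $y_{i_0}=-\sum_{i\ne i_0}y_i$, gives

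$$\sum_iy_i^2\le\frac{1+\pi^2/4}{c}\sum_ic_iy_i^2.$$

We sum over the copies, and use $1+\pi^2/4<4$ and $c\ge4(\cosh(\log K)-1)$. This yields

$$\Phi>(\cosh(\log K)-1)\,z^TAz\qquad\text{for every }t>0. \tag{4.1}$$

Suppose now that $z=X^{-T}e_j$. Then $Az=Gz$, where $G=d_jXX^T$ and $d_j>0$. The spectrum of $G$ lies in $[t/K,tK]$ for some $t>0$. For this $t$,

$$\tfrac12(tI+t^{-1}G^2)\preceq\cosh(\log K)\,G,$$

which contradicts (4.1). □

On this example, use the two-node tree whose leaf is $\Omega$, with $\alpha=1$ and $\eta_0=\eta_1=1/2$. Algorithm RD then has $E=0$, and its bound (2.4) is $O(w\log(1/\delta)/\log K)$. The count is therefore sharp up to a constant for a single cut. This is a statement about supports, not a lower bound on the number of operations.

The theorem also shows why pivots of bounded size are not enough. Take $w=1$ and $\delta\le\min\{1/2,K^{-8}\}$. Consider a factorization of $\pm A$ without interchanges, with a lower triangular factor and pivots of order one or two, as in [11]. After the pivots are diagonalized by rotations, the first conjugate direction is supported in the first two indices, which lie in $\Omega$. The triangular factor must then have condition number larger than $K$.

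### 4.2 Floating point arithmetic

Let $u$ be the unit roundoff. We exclude overflow and underflow, and assume that the grid points are stored with relative error $O(u)$. We also assume that the dense routines are normwise backward stable, in the following sense. The computed eigenvalues, or the computed triangular factor, are exact for a matrix within relative distance $p_0(m)u$ of the input. The computed orthogonal factor is within $p_0(m)u$ of the corresponding exactly orthogonal one. Here $p_0$ is a polynomial in the order $m$. The symmetric QR algorithm and Householder QR have these properties [16].

**Theorem 4.2** *Under these assumptions there is a polynomial $p$ such that, if*

$$\xi=K^2h\sqrt n\,p(m)\,u\le\tfrac14,\qquad m=\max_vm_v,$$

*the computed $D$ satisfies $A+E=XDX^T$ with $E=E^T$ and $\|E\|\le(\delta+\xi)\alpha$. Here $X$ has singular values in $[1,K]$. It is a product of exactly orthogonal and diagonal factors, each within relative distance $p(m)u$ of the stored one. The bounds of Theorem 2.2(iii) are unchanged.*

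*Proof* At a node $v$, let $Q$ and $P$ be the exactly orthogonal matrices provided by backward stability. Define $S$ as in Step 2 from the computed eigenvalues and the stored grid, and clip its entries to $[1,K^{\eta_\ell}]$. Clipping is a relative change of $O(u)$. Set $X_v=QSP$. Let $E_v$, with $\|E_v\|\le\tau$, cancel the computed eigenvalues that were rounded to zero, up to relative error $O(u)$.

Because $X_v^{-1}$ is a contraction, the stored blocks differ from $X_v^{-1}(F+E_v)X_v^{-T}$ and $X_v^{-1}C$ by at most $p_1(m)u\|A_{\ell+1}\|$, for a polynomial $p_1$. The stored coupling block has exact zeros in the finished rows, so the structure is preserved.

At most $n$ nodes of depth $\ell$ have a nonempty $J_v$, and these sets are disjoint. Hence (2.3) becomes

$$A_{\ell+1}+E_\ell=Y_\ell(A_\ell+G_\ell)Y_\ell^T,\qquad\|G_\ell\|\le3\sqrt n\,p_1(m)u\,\|A_{\ell+1}\|,$$

with $G_\ell$ symmetric. Choose $p$ to be a sufficiently large multiple of $1+p_0+p_1$. Induction on decreasing $\ell$ then gives

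$$\|G_\ell\|\le\frac{\xi\alpha}{hK^2},\qquad\|A_\ell\|\le(1+\delta+\xi)\alpha\le\frac{7\alpha}4.$$

It also shows that only grid points in $[-2\alpha,2\alpha]$ are used, so (2.4) remains valid. Finally,

$$E=\sum_\ell\bigl(T_{\ell+1}E_\ell T_{\ell+1}^T-T_\ell G_\ell T_\ell^T\bigr)$$

has norm at most $(\delta+\xi)\alpha$. □

## 5 Conclusions

For symmetric matrices with small separators, the condition number in the Moré–Sorensen bound can be prescribed in advance, at the price of a small perturbation. The cost exceeds that of nested dissection by a factor polynomial in $\log n$ and $\log(n/\delta)/\log K$. One factorization then reveals the curvature at every scale above the perturbation, in a nearly orthogonal basis which, for planar graphs and fixed $K$, is applied in nearly linear time.

The results are theoretical, and we have not tested the algorithm numerically. The factor $B^3$ comes from treating each block $F$ as dense, although its postponed part is diagonal. Whether this structure allows a cost nearly linear in $B$ remains open.
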